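\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Dev}{{\rm Dev}}
\newcommand{\A}{{\cal A}}
\begin{document}
\title{The Optimal Share of the Best Expert's Gain
in Games with Unbounded One-Step Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study prediction with expert advice when the one-step gains are
nonnegative and unbounded. V'yugin gave an algorithm for two experts which
earns a fixed share of the best expert's gain in every game, and a larger
share when no late step exceeds a small fraction $\delta$ of that gain.
We determine the optimal trade-off between these two guarantees for every
number $N$ of experts and every $\delta$. The answer is exact up to a
bounded factor, which tends to $1$ as $\delta\to0$ uniformly in all other
parameters, and it is expressed through the generalized Dickman law.
For fixed $\delta<1$ the best attainable share has the order
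$N^{-1/(\lfloor1/\delta\rfloor+1)}$. For two experts and a share $r$
guaranteed in all games, the best share is exactly $1-r$ when
$\delta\le r^2$, and it is $1-\max\{r,(0.653\ldots+o(1))\sqrt\delta\}$
as $\delta\to0$.
\end{abstract}

\section{Introduction}\label{intro}

In prediction with expert advice {\it Learner} repeatedly chooses among
$N\ge2$ experts and tries to earn nearly as much as the one who turns out
to be the best. At step $t$ Learner, knowing all earlier gains, follows
expert $i$ with probability $p^i_t$. The experts then receive gains
$s^i_t\ge0$, which may be arbitrarily large. A {\it game} $G$ is an infinite
sequence of such gain vectors. We write
$$
s^i_{1:T}=\sum_{t\le T}s^i_t,\qquad v_T=\max_i s^i_{1:T},\qquad
l_{1:T}=\sum_{t\le T}\sum_i p^i_ts^i_t
$$
for the cumulative gain of expert $i$, the gain of the leader, and the
expected gain of Learner. Following~\cite{Vyu2008}, we call a game
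{\it non-degenerate} if $v_t\to\infty$, and we define its {\it deviation} by
$$
\Dev(G)=\limsup_{t\to\infty}\frac{\max_i s^i_t}{v_t}\in[0,1].
$$
The {\it performance} of an algorithm in such a game is
$\liminf_T l_{1:T}/v_T$. An algorithm is {\it $r$-safe} if
$l_{1:T}\ge rv_T$ for all games and all $T$.

V'yugin~\cite{Vyu2008} adapted the method of following the perturbed
leader~\cite{Han57,KaV2003} to this setting. His main theorem concerns two
experts. For each $0<\mu<1$ it gives one algorithm such that
\begin{equation}\label{old}
\begin{array}{l}
\mbox{it is $e^{-2/\mu}(1-\mu)$-safe, and}\\[2pt]
\mbox{its performance is at least $(1-\mu)(1-2\delta/\mu)$
if $\Dev(G)\le\delta<\mu/2$.}
\end{array}
\end{equation}
He also showed that guarantees of these two kinds conflict, and he pointed
out the gap left by (\ref{old}). In~\cite{Vyu2011} he treated $N$ experts
and signed losses, measuring the regret against $\sum_t\max_i|s^i_t|$.

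Better estimates follow from the regret bounds for an unknown range of gains
due to Cesa-Bianchi, Mansour and Stoltz~\cite{CMS2007} and to de Rooij
et al.~\cite{REGK2014}. The bound of~\cite{REGK2014} for AdaHedge gives the
performance
\begin{equation}\label{ada}
1-2\sqrt{\delta\ln N}-\delta\left(\tfrac{16}{3}\ln N+2\right)
\end{equation}
when $\Dev(G)\le\delta$. Mixing AdaHedge with the uniform distribution makes
it $r$-safe and settles the case $\delta=0$, so we claim nothing new for
that case. For positive $\delta$, however, (\ref{ada}) always loses a term
of order $\sqrt\delta$, and it is negative once $\delta\ln N\ge0.09$.
Related problems with two criteria and bounded gains were studied by
Even-Dar et al.~\cite{EKMW2008}.

In this paper we look for the best possible theorem of the form
(\ref{old}). For $0\le r\le1/N$ let $C_N(r,\delta)$ be the supremum of all
$c$ such that some $r$-safe algorithm has performance at least $c$ in every
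non-degenerate game with $\Dev(G)\le\delta$. Throughout the paper
$$
a=1-(N-1)r,\qquad n=\min\{N,a/r\},
$$
where $n=N$ if $r=0$. We have $a\ge r$ and $n\ge1$. The number $n$ plays the
role of an effective number of experts. Our results are the following.

\begin{itemize}
\item Theorem~\ref{main} determines $C_N(r,\delta)$ for all $N,r,\delta$
up to an absolute constant factor. For small $\delta$ this factor is
$1+O(\sqrt{\delta\ln(1/\delta)})$, uniformly in $N$ and $r$.
\item For fixed $0<\delta<1$ the order of $C_N(r,\delta)$ is
$an^{-1/(\lfloor1/\delta\rfloor+1)}$. If $\delta\to0$ and $\delta\ln n$ has
a finite limit, then $C_N(r,\delta)/a$ has an explicit positive limit
(Corollary~\ref{regimes}).
\item A small positive deviation costs nothing: $C_N(r,\delta)=a$ for
$\delta\le(r/(a+r))^2$. For two experts and $\mu\le1/2$ the corresponding
algorithm improves both parts of (\ref{old}) at once, and it is $\mu$-safe
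(Theorem~\ref{flat}).
\item For two experts we find the sharp leading constant in
$1-C_2(r,\delta)$ (Theorem~\ref{two}).
\end{itemize}

Several tools are borrowed. Adversaries who give all experts the same
expected gain are standard; see~\cite{AWY2008,GPS2016}. Choosing the scale
of a potential from the current state recalls NormalHedge~\cite{CFH2009}
and AdaHedge. The potential in Section~\ref{sec-two} and its connection with
an inequality of Davis~\cite{Dav76} come from the work of Harvey
et al.~\cite{HLPR2020} on bounded losses.

Constants in $O(\cdot)$ are absolute, except that an additive $O(1)$ in a
bound for a given game may depend on the game and the algorithm, but not
on $T$. We write $x_+=\max\{x,0\}$.

\section{Limits of learning in games with unbounded gains}\label{sec-upper}

In this section we bound $C_N(r,\delta)$ from above. Step $t$ is called
{\it $\delta$-small} if $\max_is^i_t\le\delta v_t$. In the games constructed
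here only the first $M$ experts receive gains, where $1\le M\le N$. Put
$$
a_M=1-(N-M)r=a+(M-1)r.
$$
Part (a) of the next lemma uses the idea of Theorem~1 of~\cite{Vyu2008}.

\begin{lemma}\label{basic}
Let an $r$-safe algorithm be given.

(a) After any history $p^i_t\ge r$ for all $i$. Hence
$\sum_{i\le M}p^i_t\le a_M$, and $C_N(r,\delta)\le a$ for all $\delta\ge0$.

(b) Let $\delta>0$, and consider histories in which only the first $M$
experts gain. Suppose that each such history with a positive gain of the
leader has a random finite continuation of the same kind, made of
$\delta$-small steps, such that $E\,l_{1:T}<c\,Ev_T$ at its last step $T$.
Then the performance is at most $c$ in some non-degenerate game with
$\Dev(G)\le\delta$.
\end{lemma}
{\it Proof}. (a) If $p^i_t<r$, a sufficiently large gain of expert $i$ alone
at step $t$ violates $l_{1:t}\ge rv_t$. For the last claim let expert 1 gain
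$1$ at each step and let the others gain nothing.

(b) Start with a gain of $1$ for expert 1. Append a realization of the
continuation with $l_{1:T}<cv_T$, then a step at which a leader gains
$\delta v_T$, and repeat. $\triangle$

\medskip
For $0<\delta<1$ and $\rho>0$ put $\lambda=\rho/\delta$. Let
$T_1<T_2<\dots$ be a Poisson process of rate $\lambda$ on $(0,\infty)$, and
define
\begin{equation}\label{dick}
Z_\tau=\delta\sum_{T_j\le\tau}e^{-T_j},\qquad Y=Z_\infty,\qquad
Q_\delta(\rho)=P\{Y>1\}.
\end{equation}
Then $EY=\rho$, and $Y/\delta$ has the {\it generalized Dickman law} with
parameter $\lambda$; see~\cite{PeW2004}. The variable $Y$ describes the
relative position of an expert who receives, at random moments, the fraction
$\delta$ of an exponentially growing level.

\begin{theorem}\label{adv}
For all $0<\delta<1$, $\rho>0$ and $1\le M\le N$,
$$
C_N(r,\delta)\le\frac{a_M\,\rho}{1-(1-Q_\delta(\rho))^M}.
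$$
\end{theorem}
{\it Proof}. Fix an $r$-safe algorithm and a history in which the leader has
gained $u_0>0$. Take $M$ independent Poisson processes $(T^i_j)_j$ of rate
$\lambda$ and put
$$
Y^i(\tau)=\delta\sum_{T^i_j\le\tau}e^{-(\tau-T^i_j)},\quad
\chi(\tau)={\bf 1}\{\max_iY^i(\tau)>1\},\quad
u(\tau)=u_0\exp\int_0^\tau\chi(t)\,dt .
$$
At each moment $\tau=T^i_j$ we play one step of the game, at which expert
$i$ alone gains $\delta u(\tau)$. Let $v(\tau)$ be the gain of the leader at
moment $\tau$.

We claim that $v(\tau)\ge u(\tau)$. Since $u(t)\ge u(\tau)e^{-(\tau-t)}$ for
$t\le\tau$, expert $i$ has gained at least $u(\tau)Y^i(\tau)$ by moment
$\tau$. So the claim holds whenever $\chi(\tau)=1$, and it holds at
$\tau=0$. It extends to all $\tau$, because $v$ is nondecreasing while $u$
is continuous and grows only when $\chi=1$. In particular, all steps are
$\delta$-small.

The probabilities of Learner at a step depend only on earlier steps.
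By Lemma~\ref{basic}(a) and the compensation formula, the expected gain of
Learner during $[0,\tau]$ is at most $a_M\rho\int_0^\tau Eu(t)\,dt$.

Both $u(t)$ and $\chi(t)$ are bounded, and neither decreases when points are
added to the Poisson processes. By the Harris--FKG
inequality~\cite[Theorem 20.4]{LaP2017}, two such functions have nonnegative
covariance. Hence
$$
Ev(\tau)\ge Eu(\tau)=u_0+\int_0^\tau E[u(t)\chi(t)]\,dt
\ge\int_0^\tau Eu(t)\,E\chi(t)\,dt .
$$
The variable $Y^i(t)$ has the law of $Z_t$, so
$E\chi(t)\to1-(1-Q_\delta(\rho))^M$ as $t\to\infty$. Also
$\int_0^\tau Eu(t)\,dt\to\infty$, so the gain of Learner in the initial
history becomes negligible. For large $\tau$, Lemma~\ref{basic}(b) therefore
applies with any $c$ exceeding the stated bound. $\triangle$

\medskip
For $\delta$ near $1$ we use a simpler game.

\begin{proposition}\label{large}
For $3/4\le\delta<1$ and integers $1\le j\le M\le N$,
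$$
C_N(r,\delta)\le\frac32\,a_M\left(\frac{(1-\delta)j}{M}+\frac1j\right).
$$
\end{proposition}
{\it Proof}. After an initial gain of expert 1, play rounds of two steps.
Let $v$ be the gain of the leader at the start of a round. First give
$\delta v$ to each of the $j$ least probable experts among the first $M$.
Then give $\delta^2v/(1-\delta)$ to the one of these $j$ who is now least
probable. This expert has gained at least $\delta v/(1-\delta)$ in total.
So both steps are $\delta$-small, and the round ends with a leader's gain
$v'\ge\delta v/(1-\delta)\ge3v$. In this round Learner earns at most
$a_M((1-\delta)j/M+1/j)\,v'$. Summing over the rounds gives the factor
$\sum_{i\ge0}3^{-i}=3/2$. $\triangle$

\section{Asymptotically optimal algorithm for any number of experts}
\label{sec-main}

In this section we show that the bounds of Section~\ref{sec-upper} are
tight. The function $Q_\delta$ is continuous and nondecreasing
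(Lemma~\ref{tails} in Appendix~\ref{app}), and $Q_\delta(\rho)\le\rho$.
So we can define
$$
\rho_n(\delta)=\max\{\rho\in(0,1]:Q_\delta(\rho)\le1/n\}.
$$

\begin{theorem}\label{main}
There is an absolute constant $K$ such that the following holds for all
$N\ge2$ and $0\le r\le1/N$.

(i) If $0<\delta\le3/4$ then
$$
e^{-K\sqrt{\delta\ln(1/\delta)}}\le\frac{C_N(r,\delta)}{a\,\rho_n(\delta)}
\le e^{K\sqrt{\delta\ln(1/\delta)}}.
$$

(ii) If $3/4\le\delta\le1$ then
$$
\frac1K\le\frac{C_N(r,\delta)}{a\left(\sqrt{(1-\delta)/n}+1/n\right)}\le K.
$$

(iii) If $r>0$ and $\delta\le(r/(a+r))^2$ then $C_N(r,\delta)=a$.
\end{theorem}
We derive this theorem at the end of the section from
Theorems~\ref{pot}--\ref{flat}.

Fix $0<\delta<1$ and $0<\rho\le1$, and recall that $\lambda=\rho/\delta$.
Put
$$
z_0=1-\delta,\qquad g(y)=(y-z_0)_+,
$$
$$
\A\varphi(y)=\lambda(\varphi(y+\delta)-\varphi(y))+\varphi(y)-y\varphi'(y),
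$$
where $\varphi'$ is the left derivative. We call a convex function
$\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$ a
{\it potential with defect $b$} if
\begin{equation}\label{defect}
\A\varphi(y)+\lambda g(y)/y\le b\qquad\mbox{for }0\le y\le1.
\end{equation}
At $y=0$ the expressions $y\varphi'(y)$ and $g(y)/y$ are read as $0$; in
particular $b\ge0$. Given such a potential, put
$$
F(x,u)=u+\sum_{i=1}^Nu\,\varphi(x^i/u),\qquad
w=\min\left\{1-Nr,\frac1{1+Nb}\right\}.
$$

{\bf Potential algorithm}.

\noindent FOR $t=1,2,\dots$

If $v_{t-1}=0$, use the uniform distribution. Otherwise let
$x=(s^i_{1:t-1})_i$ and find $u$ which minimizes $F(x,u)$ over
$u\ge v_{t-1}$.

Put $y^i=x^i/u$ and $q^i=y^i\varphi'(y^i)-\varphi(y^i)$.

Follow an expert drawn from any distribution with $p^i_t\ge wq^i+(1-w)/N$
for all $i$.

\noindent ENDFOR

\medskip
Such a distribution exists. Indeed, $q^i\ge0$ by convexity, and the right
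derivative of $F(x,\cdot)$ at the minimizer is $1-\sum_iq^i\ge0$.

\begin{theorem}\label{pot}
Let $\varphi$ be a potential with defect $b<1/n$. Then the potential
algorithm is $r$-safe, and its performance is at least $a\rho(1-nb)$ in
every non-degenerate game with $\Dev(G)<\delta$.
\end{theorem}
{\it Proof}. The algorithm is $r$-safe because $(1-w)/N\ge r$. Put
$$
\Psi(x)=\min\{F(x,u):u\ge\max\nolimits_ix^i\}\ge\max\nolimits_ix^i .
$$
All but finitely many steps are $\delta$-small and have $v_{t-1}>0$.
Consider such a step, with gain vector $s$, and let $u'=\max\{u,v_t\}$.
Then $s^i\le\delta u'$. Convexity and $\varphi(0)=0$ give
\begin{align*}
u'\varphi\Big(\frac{x^i+s^i}{u'}\Big)
&\le u'\varphi\Big(\frac{x^i}{u'}\Big)
+s^i\,\frac{\varphi(x^i/u'+\delta)-\varphi(x^i/u')}{\delta}\\
&\le u\varphi(y^i)+s^i\,\frac{\varphi(y^i+\delta)-\varphi(y^i)}{\delta}.
\end{align*}
If $u'>u$, then $u'=x^j+s^j$ for some $j$, and
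$0<s^j\le\delta x^j/(1-\delta)$. Therefore
$$
\frac{u'-u}{s^j}=1-\frac{u-x^j}{s^j}
\le1-\frac{(1-\delta)(u-x^j)}{\delta x^j}\le\frac{g(y^j)}{\delta y^j}.
$$
We add these estimates, use $\Psi(x+s)\le F(x+s,u')$, and apply
(\ref{defect}):
$$
\rho\,(\Psi(x+s)-\Psi(x))\le
\sum_is^i\lambda\Big(\varphi(y^i+\delta)-\varphi(y^i)+\frac{g(y^i)}{y^i}\Big)
\le\sum_is^i(q^i+b).
$$
Put $r'=(1-w)/N-wb\ge0$, so that $p^i_t\ge w(q^i+b)+r'$. Summation over $t$
yields
$$
l_{1:T}\ge(w\rho+r')v_T-O(1)\ge\rho(w+r')v_T-O(1).
$$
It remains to check that $w+r'\ge a(1-nb)$. If $w=1-Nr$, then
$w+r'=a-wb\ge a(1-b)$. Otherwise $w=1/(1+Nb)<1-Nr$, so
$r<(1-w)/N=wb\le ab<a/n$. This forces $n=N$, and then $w\ge1-nb$.
$\triangle$

\medskip
The central step is to find a potential whose defect is controlled by the
tail probability that appears in Theorem~\ref{adv}.

\begin{theorem}\label{constr}
There is an absolute constant $K_0\ge1$ such that for all $0<\delta\le4/5$
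and $0<\rho\le1$ there is a potential with defect
$K_0\,Q_\delta(\rho)/\delta^2$.
\end{theorem}
{\it Proof}. Write $Q=Q_\delta(\rho)$, $S(y)=P\{Y>y\}$, and
$$
m=Eg(Y),\qquad\omega=10\lambda S(1-9\delta/4).
$$
Since $z_0-\delta/8\ge1/10$, Lemma~\ref{tails}(a) shows that $Y$ and all
$Z_\tau$ have densities at most $\omega$ on $[z_0-\delta/8,\infty)$. Hence
$S(z_0+z)\ge S(z_0)-\omega z$ for $z\ge0$, and integration gives
$S(z_0)^2\le2\omega m$. Together with Lemma~\ref{tails}(b) this yields
\begin{equation}\label{three}
\rho m=O(Q),\qquad\rho^2\omega=O(Q/\delta),\qquad
\rho^{3/2}S(z_0)=O(Q/\delta).
\end{equation}

We first construct a convex $H$ for which $\A H+g$ is affine. Put
$$
h_\tau(y)=e^\tau Eg(Z_\tau+ye^{-\tau}),\quad\mbox{so that}\quad
h'_\tau(y)=P\{Z_\tau+ye^{-\tau}>z_0\}.
$$
The process $Z_\tau+ye^{-\tau}$ has drift $-ye^{-\tau}$ and makes jumps of
size $\delta e^{-\tau}$ at rate $\lambda$. So $h_\tau(y)$ is absolutely
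continuous in $\tau$, and for almost all $\tau$
\begin{equation}\label{flow}
\partial_\tau h_\tau(y)
=h_\tau(y)-yh'_\tau(y)+\lambda(h_\tau(y+\delta)-h_\tau(y))=\A h_\tau(y).
\end{equation}
Define
$$
H_T(y)=\int_0^T\big(h_\tau(y)-h_\tau(0)-yh'_\tau(0)\big)\,d\tau .
$$
The integrand is convex in $y$ and equals
\begin{equation}\label{integrand}
\int_0^yP\{z_0-ze^{-\tau}<Z_\tau\le z_0\}\,dz .
\end{equation}
This is at most $\omega y^2e^{-\tau}/2$ as soon as $ye^{-\tau}\le\delta/8$.
Thus, as $T\to\infty$, $H_T$ increases to a finite convex function $H\ge0$
with $H(0)=0$, and $H'_T\to H'$ by monotone convergence.

The operator $\A$ maps affine functions to constants. Using (\ref{flow}),
$h_0=g$ and $g(0)=0$, we get
$$
\A H_T(y)-\A H_T(0)=\int_0^T(\A h_\tau(y)-\A h_\tau(0))\,d\tau
=h_T(y)-h_T(0)-g(y).
$$
Here $h_T(y)-h_T(0)=\int_0^yh'_T(z)\,dz\to yS(z_0)$, because $Y$ has no
atoms. Since $\A H(0)=\lambda H(\delta)$, we obtain
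\begin{equation}\label{affine}
\A H(y)+g(y)=\lambda H(\delta)+yS(z_0).
\end{equation}

To estimate $\lambda H(\delta)$, split the integral at $\tau=\ln8$.
By (\ref{flow}) at $y=0$,
$$
\lambda(h_\tau(\delta)-h_\tau(0))=e^\tau\frac{d}{d\tau}Eg(Z_\tau),
$$
so the part $\tau\le\ln8$ contributes at most $8m$. By the bound on
(\ref{integrand}), the remaining part contributes at most
$\lambda\omega\delta^2/16\le\rho\omega$.

We absorb the linear term of (\ref{affine}) by adding a quadratic function.
For $0\le y\le1$ we have $\A(y^2)=2\rho y+\rho\delta-y^2\le3\rho-y^2$, and
therefore $y+\A(y^2)/(2\sqrt\rho)\le2\sqrt\rho$. Define
$$
\varphi(y)=5\lambda\Big(H(y)+\frac{S(z_0)}{2\sqrt\rho}\,y^2\Big).
$$
Since $z_0\ge1/5$, we have $g(y)/y\le5g(y)$. So, for $0\le y\le1$,
$$
\A\varphi(y)+\lambda\frac{g(y)}y\le
\frac{5\rho}{\delta}\big(8m+\rho\omega+2\sqrt\rho\,S(z_0)\big).
$$
By (\ref{three}) the right-hand side is $O(Q/\delta^2)$. $\triangle$

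\medskip
The potential algorithm uses $\delta$ as a parameter. The next algorithm
does not, and it attains the bound $a$ of Lemma~\ref{basic} exactly.

\begin{theorem}\label{flat}
For $0<r\le1/N$ there is an $r$-safe algorithm whose performance, for every
$\delta<1$ and every non-degenerate game with $\Dev(G)\le\delta$, is at
least
\begin{equation}\label{flatbound}
a-\frac{N\,((a+r)^2\delta-r^2)_+}{4r(1-\delta)}.
\end{equation}
\end{theorem}
{\it Proof}. Put $\sigma=r/a$ and, in this proof,
$$
F(x,u)=(1+\sigma)u+\sum_i\max_{0\le q\le1}\big(qx^i-u(q+\sigma q^2)\big),
\qquad\Psi(x)=\inf_{u>0}F(x,u).
$$
Let $v=\max_ix^i>0$. Taking $q=1$ for one leader and $q=0$ for the other
experts shows that $\Psi(x)\ge v$. The $i$th maximum is attained at
$q^i=\min\{1,(x^i-u)_+/(2\sigma u)\}$. The function $F$ is convex in $u$,
with continuous derivative $1+\sigma-\sum_i(q^i+\sigma(q^i)^2)$. This
derivative is nonpositive at $u=v/(1+2\sigma)$ and positive at $u=v$.
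So there is a minimizer $u$ with
\begin{equation}\label{norm}
v\le(1+2\sigma)u,\qquad\sum_i(q^i+\sigma(q^i)^2)=1+\sigma .
\end{equation}
While $v_{t-1}=0$ the algorithm uses the uniform distribution. Afterwards it
computes these $q^i$ for $x=(s^i_{1:t-1})_i$ and chooses a distribution with
$$
p^i_t\ge\pi^i=\max\{r,\ a\min\{1,q^i+\sigma/4\}\}.
$$

We must check that $\sum_i\pi^i\le1=a+(N-1)r$. Let $J=\{i:\pi^i>r\}$ and
$j=|J|$. The case $j\le1$ is clear, since $\pi^i\le a$. Let $j\ge2$ and
$\bar q=\sum_{i\in J}q^i$. By (\ref{norm}) and the Cauchy--Schwarz
inequality, $\bar q+\sigma\bar q^2/j\le1+\sigma$. This implies
$\bar q\le1+\sigma(1-1/j)$. Hence
$$
\sum_{i\in J}\pi^i\le a+r\Big(1-\frac1j+\frac j4\Big)\le a+(j-1)r,
$$
because $2-1/j\le3j/4$ for all $j\ge2$. Thus the algorithm is well defined,
and it is $r$-safe.

At a $\delta$-small step, $s^i\le\delta v/(1-\delta)\le\beta u$, where
$\beta=\delta(1+2\sigma)/(1-\delta)$. The derivative
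$\partial F/\partial x^i=q^i$ is at most $1$ and has Lipschitz constant
$1/(2\sigma u)$ in $x^i$. Keeping $u$ fixed, we get
$$
a(\Psi(x+s)-\Psi(x))\le a\sum_is^i\min\Big\{1,q^i+\frac\beta{4\sigma}\Big\}
\le\sum_is^i\Big(p^i_t+\frac{a(\beta-\sigma^2)_+}{4\sigma}\Big).
$$
The last fraction equals $((a+r)^2\delta-r^2)_+/(4r(1-\delta))$. We sum over
$t$ and use $\sum_is^i_{1:T}\le Nv_T$. This proves (\ref{flatbound}) when
$\Dev(G)<\delta$. The case $\Dev(G)=\delta$ follows by continuity, since the
algorithm does not depend on $\delta$. $\triangle$

\medskip
{\bf Remark}. Let $N=2$ and $r=\mu\le1/2$. This algorithm is $\mu$-safe, and
its performance is at least
$$
1-\mu-\frac{(\delta-\mu^2)_+}{2\mu(1-\delta)} .
$$
For all $0<\delta<\mu/2$ this exceeds $(1-\mu)(1-2\delta/\mu)$. So both
guarantees in (\ref{old}) are improved, by an algorithm which also uses only
the current cumulative gains. For $\mu>1/2$ the uniform distribution already
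improves both.

\medskip\noindent
{\it Proof of Theorem~\ref{main}}. (i) Put $I(y)=\ln y-1+1/y$. Let $y$ be
the least of the numbers $1+\delta,1+2\delta,\dots$ such that
$2e^{-I(y)/\delta}\le\delta^3/K_0$. The function $I$ increases to infinity
on $[1,\infty)$, and $I(y)\sim(y-1)^2/2$ as $y\to1$. Hence
$\ln y=O(\sqrt{\delta\ln(1/\delta)})$. By Lemma~\ref{tails}(c),
\begin{equation}\label{sharp}
Q_\delta(\rho/y^2)\le\delta^3Q_\delta(\rho)/K_0\qquad\mbox{for }0<\rho\le1.
\end{equation}
Write $\rho_n=\rho_n(\delta)$.

For the lower bound take $\rho=\rho_n/y^2$. Then
$nK_0Q_\delta(\rho)/\delta^2\le\delta$. Apply Theorems~\ref{pot}
and~\ref{constr} with $\delta'>\delta$ in place of $\delta$, and let
$\delta'\to\delta$. By the continuity in Lemma~\ref{tails}(a),
$$
C_N(r,\delta)\ge(1-\delta)\,a\rho_n/y^2 .
$$

For the upper bound take $\rho=\rho_ny^2$. If $\rho\ge1$, then
$C_N(r,\delta)\le a\le a\rho$. Otherwise $Q_\delta(\rho_n)=1/n$, and
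(\ref{sharp}) gives $Q_\delta(\rho)\ge1/(n\delta^2)$. For
$M=\lceil\delta n\rceil\le N$ we have $a_M\le a+\delta nr\le(1+\delta)a$ and
$MQ_\delta(\rho)\ge1/\delta$. By Theorem~\ref{adv},
$$
C_N(r,\delta)\le\frac{(1+\delta)a\rho}{1-e^{-1/\delta}}
\le(1+\delta)^2a\rho_ny^2 .
$$

(ii) The uniform distribution gives $C_N(r,\delta)\ge1/N\ge a/n$. For
$\delta<1$ take $\varphi=\rho g/(1-\delta)$. On $[0,1]$ we have
$$
\lambda(\varphi(y+\delta)-\varphi(y))\le\frac{\rho^2}{1-\delta},\qquad
\lambda\frac{g(y)}y\le\rho\,{\bf 1}\{y>z_0\}=y\varphi'(y)-\varphi(y).
$$
So $\varphi$ has defect $\rho^2/(1-\delta)$. Take
$\rho=\sqrt{(1-\delta)/(2n)}$ in Theorem~\ref{pot}. Passing to the limit
from $\delta'>\delta$ as before, we get $C_N(r,\delta)\ge a\rho/2$.

For the upper bound use Proposition~\ref{large} with $M=\lfloor n\rfloor$
and $j=\min\{M,\lceil\sqrt{M/(1-\delta)}\,\rceil\}$. Then $M\ge n/2$,
$a_M\le2a$, and $(1-\delta)j/M+1/j\le3\sqrt{(1-\delta)/M}+1/M$. The case
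$\delta=1$ follows because $C_N(r,\delta)$ is nonincreasing in $\delta$.

(iii) This follows from Theorem~\ref{flat} and Lemma~\ref{basic}(a).
$\triangle$

\begin{corollary}\label{regimes}
(a) For $0<\delta<1$ the ratio of $C_N(r,\delta)$ to
$a\,n^{-1/(\lfloor1/\delta\rfloor+1)}$ lies between two positive constants
which depend only on $\delta$.

(b) Let $N,r,\delta$ vary so that $0<\delta\to0$ and
$\delta\ln n\to\theta<\infty$. Then
$$
\frac{C_N(r,\delta)}a\to R(\theta)=\sup_{z>0}\frac{z-\theta}{L(z)},
\qquad\mbox{where }L(z)=\int_0^z\frac{e^x-1}x\,dx .
$$
\end{corollary}
{\it Proof}. (a) For $\delta\le3/4$ combine Theorem~\ref{main}(i) with
Lemma~\ref{tails}(d). For $\delta>3/4$ use Theorem~\ref{main}(ii).

(b) Campbell's formula gives $\ln Ee^{zY/\delta}=\rho L(z)/\delta$ for all
real $z$. By the G\"artner--Ellis theorem~\cite[Theorem 2.3.6]{DeZ98}, for
each fixed $0<\rho<1$,
$$
-\delta\ln Q_\delta(\rho)\to\Lambda(\rho)=\sup_{z>0}(z-\rho L(z)).
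$$
On $(0,1]$ the function $\Lambda$ decreases strictly and continuously from
$\infty$ to $0$, and $\Lambda(\rho)>\theta$ exactly when $\rho<R(\theta)$.
So eventually $Q_\delta(\rho)<1/n$ if $\rho<R(\theta)$, and
$Q_\delta(\rho)>1/n$ if $R(\theta)<\rho<1$. Thus
$\rho_n(\delta)\to R(\theta)$, and Theorem~\ref{main}(i) applies.
$\triangle$

\medskip
For example, $C_N(0,\delta)$ has the order $1/N$ at $\delta=1$, the order
$N^{-1/2}$ for $1/2<\delta<1$, and the order $N^{-1/3}$ for
$1/3<\delta\le1/2$. The limit $R(\theta)$ is positive for every $\theta$.
For small $\theta$ we have $1-R(\theta)\sim\sqrt\theta$, whereas (\ref{ada})
loses $2\sqrt\theta$.

\section{Games of two experts}\label{sec-two}

We return to the setting of (\ref{old}). When $r$ and $\delta$ are small,
$C_2(r,\delta)$ is close to $1$, and we determine its distance from $1$.
Let $\gamma=1.3069\ldots$ be the positive root of
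$$
\gamma\int_0^\gamma e^{z^2/2}\,dz=e^{\gamma^2/2}.
$$

\begin{theorem}\label{two}
As $\delta\to0$, uniformly in $0\le r\le1/2$,
$$
1-C_2(r,\delta)=\max\Big\{r,\Big(\frac\gamma2+o(1)\Big)\sqrt\delta\Big\}.
$$
Moreover, for each $r$ a single $r$-safe algorithm has performance at least
$1-\max\{r,\frac\gamma2\sqrt\delta+O(\delta)\}$ for all $\delta$ and all
non-degenerate games with $\Dev(G)\le\delta$.
\end{theorem}
{\it Proof}. The upper bound on $C_2(r,\delta)$ follows from
Lemma~\ref{basic}(a) and Proposition~\ref{davis} below. Here we construct
the algorithm. Put
$$
V_t=s^1_{1:t}+s^2_{1:t},\quad D_t=s^1_{1:t}-s^2_{1:t},\quad
\Delta_t=D_t-D_{t-1},\quad m_t=\min\{s^1_{1:t},s^2_{1:t}\}.
$$
Let $\psi(z)=\gamma\exp((\min\{z^2,\gamma^2\}-\gamma^2)/2)$. Then
$\psi\ge\psi(0)>1/2$ and $\int_0^\gamma\psi(z)\,dz=1$. Let $f$ be the even,
convex, continuously differentiable function with $f''=\psi$ on
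$(-\gamma,\gamma)$ and $f(z)=|z|-\gamma$ elsewhere. Then
$f(z)\ge|z|-\gamma$ and $|f'|\le1$. Also $zf'(z)-f(z)=\psi(z)$, since the
two sides agree for $|z|\ge\gamma$ and have the same derivative for
$|z|<\gamma$. Put $\Phi(D,\sigma)=\sigma f(D/\sigma)$, so that
$\partial_\sigma\Phi=-\psi(D/\sigma)<-1/2$.

\medskip
{\bf Algorithm for two experts}. Put $\sigma_0=1$.

\noindent FOR $t=1,2,\dots$

Put $b_t=f'(D_{t-1}/\sigma_{t-1})$ and follow expert 1 with probability
$\frac12+(\frac12-r)b_t$.

Observe the gains and find $\sigma_t$ from
$\Phi(D_t,\sigma_t)=\Phi(D_{t-1},\sigma_{t-1})+b_t\Delta_t$.

\noindent ENDFOR

\medskip
By convexity in $D$ and the bound on $\partial_\sigma\Phi$, this equation
has a unique solution, and $\sigma_t\ge\sigma_{t-1}$. Both probabilities are
at least $r$, so the algorithm is $r$-safe. Since $f(0)<0$, we have
$\sum_{t\le T}b_t\Delta_t\ge|D_T|-\gamma\sigma_T$. Hence
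\begin{equation}\label{gain2}
l_{1:T}=\frac{V_T}2+\Big(\frac12-r\Big)\sum_{t\le T}b_t\Delta_t
\ge(1-r)v_T+rm_T-\frac\gamma2\sigma_T .
\end{equation}
We shall bound $\sigma_T$ by the gain $m_T$ of the worse expert.

Fix a step and write $\sigma=\sigma_{t-1}$, $\eta=\sigma_t-\sigma$,
$\Delta=\Delta_t$. Then
$$
\Gamma:=\Phi(D_t,\sigma)-\Phi(D_{t-1},\sigma)-b_t\Delta
=\int_\sigma^{\sigma+\eta}\psi(D_t/x)\,dx .
$$
Since $\Gamma\le2|\Delta|$, we have $\eta\le4|\Delta|$. Almost everywhere
$f''\le\psi$, $|(\ln\psi)'(z)|\le\gamma$ and $|z(\ln\psi)'(z)|\le\gamma^2$.
Estimating the integral from below and the Taylor remainder from above,
we get
$$
\eta\,\psi(D_t/\sigma)\,e^{-4\gamma^2|\Delta|/\sigma}\le\Gamma\le
\frac{\Delta^2}{2\sigma}\,\psi(D_t/\sigma)\,e^{\gamma|\Delta|/\sigma}.
$$
Since $\gamma+4\gamma^2<9$, and $f$ is affine on each side of
$(-\gamma,\gamma)$, we conclude that
\begin{equation}\label{eta}
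\eta\le\frac{\Delta^2}{2\sigma}e^{9|\Delta|/\sigma},\qquad\mbox{and}\qquad
\eta>0\ \mbox{ implies }\ |D_t|\le\gamma\sigma+|\Delta| .
\end{equation}

Let $\delta>0$ be small, and let all steps after $t_0$ be $\delta$-small.
Put
$$
\xi=\frac{2\sqrt\delta+\gamma\delta}{2-\delta},\qquad
\alpha=\max\Big\{\frac{\sqrt\delta}2+4\delta,\ \frac\xi2e^{9\xi}\Big\}
=\frac{\sqrt\delta}2+O(\delta).
$$
We show by induction that $\sigma_t\le\alpha V_t+\sigma_{t_0}$ for
$t\ge t_0$. Only steps with $\eta>0$ need attention. If
$\sigma<\sqrt\delta\,V_t/2$, then
$\sigma_t\le\sigma+4\delta V_t\le\alpha V_t$. Otherwise (\ref{eta}) gives
$$
2|\Delta|\le2\delta v_t=\delta(V_t+|D_t|)
\le2\sqrt\delta\,\sigma+\gamma\delta\sigma+\delta|\Delta| .
$$
So $|\Delta|/\sigma\le\xi$, and
$\eta\le\alpha|\Delta|\le\alpha(V_t-V_{t-1})$. This completes the induction.

If $\sigma_T>\sigma_{t_0}$, let $t\le T$ be the last step with $\eta>0$.
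By (\ref{eta}), $V_t=2m_t+|D_t|\le2m_T+\gamma\sigma_T+\delta V_t$. Together
with $\sigma_T\le\alpha V_t+\sigma_{t_0}$ this gives
$$
\sigma_T\le\frac{2\alpha}{1-\delta-\gamma\alpha}\,m_T+O(1)
=(\sqrt\delta+O(\delta))\,m_T+O(1).
$$
The same bound is trivial if $\sigma_T=\sigma_{t_0}$. We substitute it in
(\ref{gain2}) and use $0\le m_T\le v_T$. This proves the claim for
$\Dev(G)<\delta$, and the case of equality follows by continuity. For
$\delta$ bounded away from $0$ the claim holds after enlarging the constant
in $O(\delta)$. $\triangle$

\begin{proposition}\label{davis}
As $\delta\to0$, uniformly in $N\ge2$ and $r$,
$$
C_N(r,\delta)\le(a+r)\Big(1-\Big(\frac\gamma2-o(1)\Big)\sqrt\delta\Big).
$$
\end{proposition}
{\it Proof}. Let $X$ be the simple symmetric random walk. By a theorem of
Davis~\cite{Dav76} (see also~\cite{HLPR2020}), $\gamma$ is the least
constant such that $E|X_\nu|\le\gamma E\sqrt\nu$ for all stopping times
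$\nu$. Fix $0<\gamma'<\gamma$ and $\nu$ with $E|X_\nu|>\gamma'E\sqrt\nu$.
By truncation and Fatou's lemma we may assume that $\nu\le j_0$ for some
integer $j_0$.

We use Lemma~\ref{basic}(b) with $M=2$ and the notation $V_t,D_t$ from
above. Count the steps from the end of the given history, so that $V_0>0$.
At step $t$ give $\delta V_{t-1}/2$ to expert 1 or expert 2, according to a
fair coin. These steps are $\delta$-small, $D_t$ is a martingale, and
\begin{equation}\label{qv}
V_t^2-V_{t-1}^2=(1+4/\delta)(D_t-D_{t-1})^2 .
\end{equation}
Fix $B>0$ and divide the steps into blocks. A block ends as soon as $D$ has
moved by at least $B$ from its value at the start of the block. Let $t_j$ be
the end of block $j$, let $\epsilon_jB_j$ be its displacement, where
$\epsilon_j=\pm1$, and let $U_j=V_{t_j}$. Then
$B\le B_j\le B+\delta U_j/2$. Each $t_j$ is bounded, because the steps grow
geometrically. Reversing all coins of block $j$ preserves the law and, among
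these variables, changes only $\epsilon_j$. So the $\epsilon_j$ are
independent fair signs, independent of all $t_i$ and $B_i$.

By (\ref{qv}) and optional stopping,
$EU_j^2=V_0^2+(1+4/\delta)\sum_{i\le j}EB_i^2$. In the $L^2$ norm this gives
$$
\|U_j\|\le V_0+\sqrt{j(1+4/\delta)}\,(B+\delta\|U_j\|/2).
$$
Hence $EU_j\le(1+o(1))(V_0+2B\sqrt{j/\delta})$ for $j\le j_0$, where $o(1)$
depends only on $\delta$ and $j_0$.

Apply $\nu$ to the walk $X_j=\epsilon_1+\dots+\epsilon_j$ and stop at
$T=t_\nu$. By independence,
$$
EV_T\le(1+o(1))\big(V_0+2B\,E\sqrt\nu/\sqrt\delta\big).
$$
Also $|D_T|\ge B|X_\nu|-|D_0|-j_0\delta V_T/2$. Therefore
$$
2Ev_T=EV_T+E|D_T|\ge\big(1+(\gamma'/2-o(1))\sqrt\delta\big)EV_T-c_0,
$$
where $c_0$ does not depend on $B$. The expected gain of Learner in the
continuation is at most $a_2EV_T/2$, and $a_2=a+r$. Finally,
$EV_T\ge B\,P\{\nu\ge1\}\to\infty$ as $B\to\infty$. So Lemma~\ref{basic}(b)
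gives the required bound with $\gamma'$ in place of $\gamma$. Since
$\gamma'<\gamma$ was arbitrary, the proposition follows. $\triangle$

\medskip
{\bf Remark}. By Theorem~\ref{main}(iii) and Proposition~\ref{davis}, the
supremum of those $\delta$ for which $C_N(r,\delta)=a$ lies between
$(r/(a+r))^2$ and $(4/\gamma^2+o(1))(r/(a+r))^2$ as $r/a\to0$. Here
$4/\gamma^2<2.35$. By Theorem~\ref{two}, the upper value is asymptotically
exact for $N=2$.

\appendix

\section{Tails of the Dickman law}\label{app}

We collect the estimates used above for the variables (\ref{dick}). The
identity (\ref{mecke}) for $Y$ is the classical equation of the Dickman law.

\begin{lemma}\label{tails}
Let $0<\delta<1$, $0<\rho\le1$, $S(y)=P\{Y>y\}$ and $Q=Q_\delta(\rho)=S(1)$.

(a) For $0<\tau\le\infty$ the law of $Z_\tau$ has on $(0,\infty)$ a density
at most $\lambda S(y-\delta)/y$. The function $Q_\delta(\rho)$ is continuous
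in $(\rho,\delta)$ and nondecreasing in $\rho$.

(b) $\rho\,E(Y-1+\delta)_+\le5Q$ and $\rho^3S(1-9\delta/4)\le12^3Q$.

(c) If $y\in\{1+\delta,1+2\delta,\dots\}$, then
$Q_\delta(\rho/y^2)\le2e^{-I(y)/\delta}Q$, where $I(y)=\ln y-1+1/y$.

(d) If $k=\lfloor1/\delta\rfloor+1$, then
$c_\delta\rho^k\le Q\le(\rho/\delta)^k$, where $c_\delta>0$ depends only
on $\delta$.
\end{lemma}
{\it Proof}. (a) By the Mecke equation~\cite[Theorem 4.1]{LaP2017}, for
measurable $f\ge0$,
\begin{align*}
E[Z_\tau f(Z_\tau)]
&=\lambda\int_0^\tau\delta e^{-t}Ef(Z_\tau+\delta e^{-t})\,dt\\
&=\lambda\int_{\delta e^{-\tau}}^\delta Ef(Z_\tau+z)\,dz
\le\lambda\int_0^\infty f(y)S(y-\delta)\,dy .
\end{align*}
This is the density bound. Since $Y>0$ almost surely, $Y$ has no atoms. Its
Laplace transform $Ee^{-zY}=\exp(\lambda L(-\delta z))$, with $L$ as in
Corollary~\ref{regimes}, is continuous in $(\rho,\delta)$. Hence so is $Q$.
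Monotonicity follows by superposition of Poisson processes.

(b) Taking $\tau=\infty$ and $f={\bf 1}_{(y,\infty)}$ in the equalities
above, we get for all real $y$
\begin{equation}\label{mecke}
yS(y)\le E[Y;Y>y]=\lambda\int_{y-\delta}^yS(z)\,dz\le\rho S(y-\delta).
\end{equation}
In particular,
\begin{equation}\label{decay}
S(1+j\delta)\le Q\prod_{i=1}^j(1+i\delta)^{-1}.
\end{equation}
So $E(Y-1)_+\le\delta Q\sum_{j\ge0}(1+\delta)^{-j}\le2Q$, and therefore
$E[Y;Y>y]\le3S(y)$ for $y\le1$. By (\ref{mecke}),
$$
\rho\,E(Y-1+\delta)_+=\delta E[Y;Y>1]+\rho E(Y-1)_+\le5Q .
$$
Restricting the integral in (\ref{mecke}) to $[y-\delta,y-3\delta/4]$ gives
$\rho S(y-3\delta/4)\le12S(y)$ for $y\le1$. Three applications of this
inequality prove the second claim.

(c) By (\ref{decay}),
$$
S(y)\le Q\exp\Big(-\frac1\delta\int_1^y\ln z\,dz\Big)
=Qe^{-yI(y)/\delta}\le Qe^{-I(y)/\delta}.
$$
Keep each term of $Y$ independently with probability $y^{-2}$. The resulting
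sum $Y'\le Y$ is the variable (\ref{dick}) with parameter $\rho/y^2$.
Condition on points $T_j$ for which $1<Y\le y$. Then $Y'$ is a sum of
independent variables in $[0,\delta]$ with total mean at most $1/y$, so the
conditional mean of $y^{Y'/\delta}$ is at most $\exp((y-1)/(y\delta))$.
By Markov's inequality the conditional probability of $Y'>1$ is at most
$e^{-I(y)/\delta}$. Thus $P\{Y'>1\}\le Qe^{-I(y)/\delta}+S(y)$.

(d) We have $1-(k-2)\delta\ge\delta$, so $k-2$ applications of
(\ref{mecke}) give $Q\le\lambda^{k-2}S(\delta)$. Also
$\delta S(\delta)\le\lambda\int_0^\delta S(z)\,dz\le\lambda\rho$. Hence
$Q\le\lambda^k$. In the other direction, $k\delta>1$, and each point
$T_j<\ln(k\delta)$ contributes more than $1/k$ to $Y$. So
$$
Q\ge\frac{(\lambda\ln(k\delta))^k}{k!}\,e^{-\lambda\ln(k\delta)}
\ge c_\delta\rho^k,
$$
because $\lambda\le1/\delta$. $\triangle$

\end{document}
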